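# Step sizes improve the worst-case order of the maximal distance relaxation method in the plane, but not in higher dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxation method for a system of linear inequalities moves along the normal of a most violated constraint. If the solution set contains a ball of radius $\rho$ centred within distance 1 of the starting point, a classical step size finds a solution in at most $\rho^{-2}$ steps. We prove that, in every dimension $n\ge 3$, no choice of step sizes improves this worst-case order as $\rho\to0$. The step sizes may be random, arbitrarily large, negative, or computed with full knowledge of the system. The lower bound persists when each step is an arbitrary nonnegative combination of up to $n-2$ stored normals, and its constant is independent of $n$ if at most $n/2$ are stored. The order of Agmon's geometric rate is optimal in the same sense. In the plane, by contrast, step sizes computed from $\rho$ and from the constraints already met find a solution in $O(\log^3(2/\rho))$ steps.

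**Keywords:** Linear semi-infinite systems, feasibility problem, relaxation method, subgradient method, lower bounds.

## 1 Introduction

We consider the linear feasibility problem

$$(LFP)\quad\text{Find } x\in\mathbb R^n \text{ such that } a(t)^\top x\ge b(t),\ \forall t\in T, \tag{1}$$

where $T$ is finite or infinite and $\|a(t)\|=1$ for all $t$. Let $F\neq\emptyset$ be the solution set and put

$$\mu(x):=\sup_{t\in T}\left(b(t)-a(t)^\top x\right).$$

At an iterate $x^r\notin F$, the maximal distance relaxation method of Agmon [1] and Motzkin and Schoenberg [18] selects an index $t_r$ attaining $\mu(x^r)$ and computes

$$x^{r+1}:=x^r+\lambda_r\,\mu(x^r)\,a(t_r). \tag{2}$$

Semi-infinite versions were developed in [13], [12] and [9].

Two estimates for (2) are classical (see [1], [7] and Lemma 2). Under the error bound

$$\mu(x)\ge\gamma\, d(x,F),\quad\forall x\notin F, \tag{3}$$

the choice $\lambda_r=1$ converges geometrically with ratio $\sqrt{1-\gamma^2}$. Under the condition

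$$\mathbb B_\rho(x^*)\subset F\ \text{ for some } x^* \text{ with } \|x^0-x^*\|\le1, \tag{4}$$

where $\rho>0$, a suitable over-relaxation reaches $F$ in at most $\rho^{-2}$ steps.

Much of the work on the method concerns the choice of $\lambda_r$. Ferrer, Goberna, González-Gutiérrez and Todorov [6] introduced an extended relaxation algorithm, ERA, with variable parameters, and compared fixed and random choices numerically. They ask how small the geometric ratio can be [6, Remark 12], and they propose a search for better distributions of $\lambda_r$. There is reason to look beyond the usual interval $(0,2]$. For smooth convex minimization, occasional very long steps improve the order of complexity of the gradient method (see [24], [3], [2], and [16] for the limits of this effect). Can some choice of the parameters do the same for (2)?

The known lower bounds do not settle this question.

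- Goffin [8] and Telgen [23] showed that the method is not polynomial, but their examples concern parameters in $(0,2]$.
- The bound of order $\rho^{-2}$ of Nemirovski and Yudin [19] covers all methods, but it needs a dimension of order at least $\rho^{-2}$. In fixed dimension, the natural setting for semi-infinite systems, $O(n\log(2/\rho))$ violated constraints carry enough information to find a solution ([15], [20]).
- The memory lower bounds of [17] and [5] cover all algorithms that store few bits, again in dimensions that grow with the accuracy.

We show that the answer depends on the dimension. For $n\ge3$ and small $\gamma$ or $\rho$, both classical estimates have optimal order among all real sequences $\{\lambda_r\}$ (Theorem 7 and Corollary 8). The obstruction is geometric: we construct one system on which every sequence of steps is slow. It also applies to methods that store up to $n-2$ constraints and move along any nonnegative combination of their normals. In sufficiently large dimension it allows the inexact choice of $t_r$ used in ERA. A variant gives a lower bound of order $\varepsilon^{-2}$, in every fixed dimension $n\ge2$, for subgradient methods whose steps are nonnegative combinations of at most $n-1$ stored gradients (Theorem 9).

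For $n=2$, on the other hand, parameters computed from $\rho$ and from the constraints already met solve every problem satisfying (4) in $O(\log^3(2/\rho))$ steps, provided that most violated constraints exist (Theorem 13).

Section 2 defines the class of methods and collects elementary facts. Section 3 constructs the slow systems, and Section 4 proves the lower bounds. Section 5 treats the plane, and Section 6 gives the conclusions.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $d(x,F)$ for the distance from $x$ to $F$, $\mathbb B_\rho(x)$ for the closed ball, $0_n$ for the zero vector and $e_n$ for the last coordinate vector. The *violation* of constraint $t$ at $x$ is $b(t)-a(t)^\top x$.

**Definition 1** *Let $k\ge1$ be an integer and let $M\ge1$. A $(k,M)$-path is a sequence $x^0,x^1,\dots$ obtained as follows. Put $W_{-1}:=\emptyset$. As long as $x^r\notin F$:*

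1. *select an index $t_r$ whose violation at $x^r$ is at least $\mu(x^r)/M$;*
2. *select a working set $W_r\subset W_{r-1}\cup\{t_r\}$ with $|W_r|\le k$;*
3. *select numbers $s_{r,t}\ge0$ and put $x^{r+1}:=x^r+\sum_{t\in W_r}s_{r,t}\,a(t)$.*

Nothing is assumed about how these selections are made. A bound valid for all paths therefore holds for every outcome of every random rule.

Method (2) with $\lambda_r\ge0$ generates $(1,1)$-paths. ERA with accuracy parameter $M$ generates $(1,M)$-paths (see the proof of [6, Theorem 6]). Relaxed projections onto the intersection of $k$ stored half-spaces, an idea used in [14] and [21], have the form of step 3.

The definition does not cover methods that keep aggregated directions (momentum), return to earlier iterates, or rescale the space as in [4]. Nor does it cover cyclic or random selection of constraints.

We shall use the following inequality several times. If $\|a\|=1$ and $a^\top(e-x)\ge s\ge0$, then

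$$\|x+sa-e\|^2\le\|x-e\|^2-s^2. \tag{5}$$

**Lemma 2** *Assume that $\mu(x)$ is attained for every $x\notin F$.*

*(i) Under (3), method (2) with $\lambda_r=1$ satisfies $d(x^r,F)\le(1-\gamma^2)^{r/2}d(x^0,F)$.*

*(ii) Under (4), method (2) with $\lambda_r=1+\rho/\mu(x^r)$ reaches $F$ in at most $\rho^{-2}$ steps.*

**Proof.** For (i), apply (5) with $s=\mu(x^r)$ and with $e$ the projection of $x^r$ onto $F$. For (ii), apply it with $s=\mu(x^r)+\rho$ and $e=x^*$. ■

Let $d:=n-1\ge1$, and let $u_0,\dots,u_d\in\mathbb R^d$ be unit vectors with $u_i^\top u_j=-1/d$ for $i\ne j$. These vertices of a regular simplex span $\mathbb R^d$ and add up to zero.

**Lemma 3** *If $\pi_0+\dots+\pi_d=0$, there is a unique $p\in\mathbb R^d$ with $p^\top u_i=\pi_i$ for all $i$, and $\|p\|^2=\frac d{d+1}\sum_i\pi_i^2$. In particular, $\sum_i(u_i^\top y)^2\le2\|y\|^2$ for all $y\in\mathbb R^d$.*

**Proof.** Take $p=\frac d{d+1}\sum_i\pi_iu_i$. For the last statement, take $\pi_i=u_i^\top y$. ■

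The next example shows the mechanism of the lower bounds in its simplest form.

**Example 4** Let $0<\delta\le1/3$ and consider, on $\mathbb R^2$,

$$\varphi(y,z):=\max\{|y|+\delta z,\ 2|y|-2\delta z\},\qquad V(y,z):=z+\delta|y|.$$

The minimizer of $\varphi$ is the origin. Subtracting $s(\pm2,-2\delta)$ from a point, with $s\ge0$, never decreases $V$. The gradients $(\pm1,\delta)$ are active only where $|y|\le3\delta z$. Subtracting $s(\pm1,\delta)$ from such a point gives a new value of $V$ that is at least

$$z-\delta s+\delta(s-|y|)=V-2\delta|y|\ge(1-6\delta^2)V.$$

So the subgradient method started at $(0,1)$, using gradients of active pieces, satisfies $V\ge(1-6\delta^2)^r$ after $r$ steps, for all nonnegative step sizes. Whatever a long step gains in $z$ is lost on the way back.

The example relies on gradients of different lengths. Theorem 13 will show that it has no planar analogue with unit normals.

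## 3 A family of slow systems

Write $x=(y,z)\in\mathbb R^d\times\mathbb R$. Fix a finite set $U$ of unit vectors in $\mathbb R^d$ such that

$$\max_{u\in U}u^\top y\ge0.999\|y\|,\quad\forall y\in\mathbb R^d.$$

Its size depends only on $d$. Taking the whole unit sphere instead gives a semi-infinite system, for which all the proofs are the same.

Let $\beta\ge1$ and $\delta>0$ satisfy $\beta\delta\le1/100$, and put $\theta:=\sqrt{1+\delta^2-\beta^2\delta^2}\in[0.9999,1]$. Define

$$g_i:=(u_i,\delta),\quad i=0,\dots,d,\qquad h_u:=(\theta u,-\beta\delta),\quad u\in U.$$

All these vectors have norm $\sqrt{1+\delta^2}$. Let $G$ be the set they form, and let $f(x):=\max_{g\in G}g^\top x$. For $\rho\ge0$ we consider the system

$$-\frac{g^\top x}{\sqrt{1+\delta^2}}\ge-\rho,\quad g\in G, \tag{6}$$

for which $\mu(x)=f(x)/\sqrt{1+\delta^2}-\rho$.

A path from $e_n$ has to decrease $z$. Steps along $-g_i$ do so, but their $y$-components cancel only if all $d+1$ of them are used. This part of the system is a relative of the maximum-of-coordinates function of [19]. The vectors $h_u$ make any other way of cancelling these components costly.

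We call $x=(y,z)$ *low* if $\|y\|\le1000\beta\delta z$, and *high* otherwise.

**Lemma 5** *(i) $f(x)\ge0.98\,\delta\|x\|$ for all $x$.*

*(ii) Let $1\le M\le\beta$. If $x$ is high and $g_j^\top x\ge f(x)/M$, then $u_j^\top y\ge0.996\|y\|/M$.*

**Proof.** Averaging over the $g_i$, and using the choice of $U$, we get

$$f(x)\ge\delta z,\qquad f(x)\ge0.998\|y\|-\beta\delta z. \tag{7}$$

(i) If $z<0$, the second inequality gives $f(x)\ge\delta\|x\|$. If $z\ge0$, then $z\le f(x)/\delta$ and

$$0.998\|y\|\le(1+\beta)f(x)\le\frac{f(x)}{50\delta}.$$

Hence $\|x\|\le1.0201f(x)/\delta$.

(ii) At a high point, $f(x)\ge0.997\|y\|$ by (7), and $\delta z\le\|y\|/(1000M)$. Now use $u_j^\top y\ge f(x)/M-\delta z$. ■

We say that a finite or infinite sequence $x^r=(y^r,z^r)$ with $x^0=e_n$ is *$k$-admissible* if there are sets $J_r\subset\{0,\dots,d\}$, with $J_{-1}=\emptyset$, such that at every step:

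- $|J_r|\le k$ and $|J_r\setminus J_{r-1}|\le1$;
- $x^r-x^{r+1}$ is a nonnegative combination of the vectors $g_i$, $i\in J_r$, and $h_u$, $u\in U$.

We divide such a sequence into *blocks*. Fix an integer $m\le d$, a number $L>0$ and, for each $y\in\mathbb R^d$, a set $E(y)\subset\{0,\dots,d\}$, in such a way that

$$k+|E(y)|\le m,\qquad m+1-k-|E(y)|\ge L. \tag{8}$$

Put $\tau_0:=0$. Given $\tau_l$, let $\tau_{l+1}$ be the first $r>\tau_l$ for which

$$E(y^{\tau_l})\cup J_{\tau_l}\cup\dots\cup J_r \tag{9}$$

has more than $m$ elements. Block $l$ consists of $x^{\tau_l},\dots,x^{\tau_{l+1}}$.

The union (9) gains at most one element per step, so $\tau_{l+1}-\tau_l\ge L$. At $r=\tau_{l+1}-1$ it is a set $I$ of exactly $m$ indices. At $r=\tau_{l+1}$ it gains an index $j'\in J_r\setminus J_{r-1}$, which we call the *exit index* of the block.

If $\tau_{l+1}$ does not exist, block $l$ is the last one and contains all the remaining iterates. In that case we let $I$ be any set of $m$ indices containing all the unions (9), and $j'$ any index outside $I$.

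**Lemma 6** *Let $\{x^r\}$ be $k$-admissible and let $0\le\kappa\le\beta$. Suppose that, for each block $l$, there is $p\in\mathbb R^d$ such that:*

*(P1) $\|p\|\le\beta$ and $p^\top u_i\ge1$ for all $i\in I$;*

*(P2) $p^\top y^{\tau_l}\le\kappa\|y^{\tau_l}\|$ if $x^{\tau_l}$ is high;*

*(P3) $p^\top y^{\tau_{l+1}}\ge\kappa\|y^{\tau_{l+1}}\|$ if $\tau_{l+1}$ exists and $x^{\tau_{l+1}}$ is high.*

*Then $\|x^r\|\ge\frac12\exp\left(-4000\beta^2\delta^2r/L\right)$ for all $r$.*

**Proof.** Put $\eta:=1000\beta^2\delta^2\le0.1$ and $V(x):=z-\kappa\delta\|y\|$. For a given block put $\psi(x):=z-\delta p^\top y$. By (P1),

$$\psi(g_i)=\delta(1-p^\top u_i)\le0\quad(i\in I),\qquad \psi(h_u)=-\delta(\beta+\theta p^\top u)\le0\quad(u\in U).$$

As $\psi$ is linear, $\psi(x^r)$ is nondecreasing along the block, whatever the step sizes are.

At a low point we have $z\ge0$ and $\beta\delta\|y\|\le\eta z$, so that

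$$(1-\eta)z\le\psi(x)\le(1+\eta)z,\qquad(1-\eta)z\le V(x)\le z. \tag{10}$$

Assume that $V(x^{\tau_l})>0$. By (10) if $x^{\tau_l}$ is low, and by (P2) if it is high,

$$\psi(x^{\tau_l})\ge(1-\eta)V(x^{\tau_l})>0.$$

If $\tau_{l+1}$ exists, then (10) or (P3) gives in the same way

$$V(x^{\tau_{l+1}})\ge\frac{1-\eta}{1+\eta}\,\psi(x^{\tau_{l+1}})\ge(1-\eta)^3V(x^{\tau_l}).$$

Since $V(x^0)=1$, induction yields $V(x^{\tau_l})\ge(1-\eta)^{3l}\ge e^{-4\eta l}$.

If $x^r$ belongs to block $l$, then $l\le r/L$ and

$$\|x^r\|\ge\frac{\psi(x^r)}{\sqrt{1+\beta^2\delta^2}}\ge0.99(1-\eta)V(x^{\tau_l})\ge\tfrac12e^{-4\eta r/L}.\qquad ■$$

## 4 Rate of convergence with arbitrary step sizes

Throughout this section $C:=10^7$. We have not tried to optimize the constants.

**Theorem 7 (Lower bound)** *Let $k\ge1$ and $M\ge1$, and assume one of the following:*

*(a) $M=1$ and $k\le n-2$; put $\Gamma:=\dfrac{n-1}{n-1-k}$;*

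*(b) $n-1\ge4k+128M^2$; put $\Gamma:=M$.*

*Let $0<\gamma\le(2000\,\Gamma\sqrt n)^{-1}$ and $\rho\ge0$. Then there is a finite system in $\mathbb R^n$, with a number of constraints depending only on $n$, that satisfies (3) and*

$$\mathbb B_\rho(0_n)\subset F\subset\mathbb B_{\rho/\gamma}(0_n),$$

*and on which every $(k,M)$-path starting at $e_n$ satisfies*

$$\|x^r\|\ge\tfrac12\exp\left(-C\,\Gamma^2\gamma^2r\right)\quad\text{for all } r. \tag{11}$$

*In case (a), inequality (11) also holds for method (2) with arbitrary real parameters $\lambda_r$.*

**Proof.** We use system (6) with $\delta:=2\gamma$, taking $\beta:=8\sqrt{d\Gamma}$ in case (a) and $\beta:=10M\sqrt d$ in case (b). In both cases $M\le\beta\le10\Gamma\sqrt n$, so $\beta\delta\le1/100$.

By Lemma 5(i),

$$\gamma\|x\|\le\mu(x)+\rho\le\|x\|,$$

which gives the two inclusions. If $x\notin F$, then $\frac{\rho}{\mu(x)+\rho}\,x\in F$ because $f$ is positively homogeneous. Hence

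$$d(x,F)\le\frac{\mu(x)\|x\|}{\mu(x)+\rho}\le\frac{\mu(x)}\gamma,$$

which is (3).

Consider a $(k,M)$-path from $e_n$. It is $k$-admissible, with $J_r:=\{i: g_i\in W_r\}$. If $j\in J_r\setminus J_{r-1}$, then $g_j$ is the constraint selected at $x^r$. As $\rho\ge0$ and $M\ge1$, this implies

$$g_j^\top x^r\ge f(x^r)/M. \tag{12}$$

It remains to construct the vectors $p$ of Lemma 6.

*Case (a).* Take

$$E(y):=\emptyset,\qquad m:=\left\lfloor\frac{d+k-1}2\right\rfloor,\qquad L:=\frac{d-k}2.$$

Then $k\le m\le d-1$, condition (8) holds, and $d-m\ge L=d/(2\Gamma)$. Put $\alpha:=4\sqrt{d\Gamma}=\beta/2$ and $\kappa:=\alpha/2$.

For a given block, let $p$ be the vector of Lemma 3 with $\pi_i=1$ for $i\in I$, with $\pi_{j'}=\alpha$, and with $\pi_i=-(m+\alpha)/(d-m)$ for the other $d-m$ indices. Then

$$\|p\|^2\le m+\alpha^2+\frac{2m^2+2\alpha^2}{d-m}\le d+4d\Gamma+3\alpha^2\le4\alpha^2,$$

so (P1) holds.

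If $g_j$ is selected at a high point $(y,z)$, then (12) and Lemma 5(ii) give

$$\big\|y-\|y\|u_j\big\|^2=2\|y\|\left(\|y\|-u_j^\top y\right)\le0.008\|y\|^2,$$

and therefore

$$\left|p^\top y-\pi_j\|y\|\right|\le0.18\,\alpha\|y\|. \tag{13}$$

The point $x^0$ is low. For $l\ge1$, the exit index $j$ of the preceding block is selected at $x^{\tau_l}$, and $j\in J_{\tau_l}\subset I$. Thus $\pi_j=1$. Since $\alpha\ge4$, we have $1+0.18\alpha\le\kappa$, and (13) gives (P2).

At $x^{\tau_{l+1}}$ the index $j'$ is selected. Since $0.82\alpha\ge\kappa$, (13) gives (P3). In this case $\beta^2/L=128\Gamma^2$.

*Case (b).* Take

$$E(y):=\left\{i: u_i^\top y>\frac{\|y\|}{4M}\right\},\qquad m:=\lfloor d/2\rfloor,\qquad L:=d/4.$$

Lemma 3 gives $|E(y)|\le32M^2$. So $k+|E(y)|\le d/4$, and (8) holds. Put $\alpha:=8M\sqrt d$ and $\kappa:=4\sqrt d$, and note that $\alpha\le d$.

For a given block, let $p_0$ be the vector of Lemma 3 with $\pi_i=2$ on $I$ and $\pi_i=-2m/(d+1-m)$ outside $I$. All $|\pi_i|\le2$, so $\|p_0\|\le2\sqrt d$. Put

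$$p:=p_0+\alpha u_{j'}.$$

Then $\|p\|\le\beta$, and $p^\top u_i=2-\alpha/d\ge1$ for $i\in I$. This is (P1).

Since $j'\notin E(y^{\tau_l})$, we get (P2):

$$p^\top y^{\tau_l}\le\left(2\sqrt d+\frac\alpha{4M}\right)\|y^{\tau_l}\|=\kappa\|y^{\tau_l}\|.$$

If $x^{\tau_{l+1}}$ is high, then (12) and Lemma 5(ii) give (P3):

$$p^\top y^{\tau_{l+1}}\ge\left(\frac{0.996\,\alpha}M-2\sqrt d\right)\|y^{\tau_{l+1}}\|\ge\kappa\|y^{\tau_{l+1}}\|.$$

In this case $\beta^2/L=400\Gamma^2$.

In both cases $4000\beta^2\delta^2/L\le C\Gamma^2\gamma^2$, so Lemma 6 proves (11).

*Negative parameters.* The vectors of $G$ are distinct and have the same norm. Hence, if $g$ is most violated at $x$ and $s>0$, then $g$ is the only most violated constraint at $x+sg$. Moreover $\|x+sg\|\ge\|x\|$, because $g^\top x=f(x)\ge0$.

Divide the first $r$ steps of (2) into maximal runs that use the same constraint. By the previous observation, the total signed step length of each run, except possibly the last, is nonnegative. Replace each run by a single step, and omit the last run if its total is negative. The result is a $(1,1)$-path of at most $r$ steps whose endpoint has norm at most $\|x^r\|$. Apply (11) to this path. ■

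In case (a) we have $\Gamma\le2$ for $k=1$, and $\Gamma\le4$ whenever $k\le n/2$.

**Corollary 8 (Optimality of the classical estimates)** *Let $n,k,M,\Gamma$ be as in Theorem 7.*

*(i) For $0<\gamma\le(2000\,\Gamma\sqrt n)^{-1}$, there are a system satisfying (3) and a starting point from which every $(k,M)$-path is infinite and satisfies*

$$\liminf_{r\to\infty}d(x^r,F)^{1/r}\ge1-C\Gamma^2\gamma^2.$$

*(ii) For $0<\rho\le(12000\,\Gamma\sqrt n)^{-1}$, there are a system and a starting point satisfying (4) from which no $(k,M)$-path reaches $F$ in fewer than $(36C\Gamma^2)^{-1}\rho^{-2}$ steps.*

*For every $n\ge3$, both statements, with $k=M=1$ and $\Gamma$ as in case (a), also hold for (2) with arbitrary real parameters.*

**Proof.** For (i), take $\rho=0$ in Theorem 7, so that $F=\{0_n\}$. For (ii), take $\gamma=6\rho$. Then $x^r\in F$ implies $\|x^r\|\le1/6$, and (11) gives $C\Gamma^2\gamma^2r\ge\log3>1$. ■

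The assumption $\dim F=n$ made in [6] does not allow a better uniform ratio. Indeed, for every $\rho>0$, Theorem 7 gives

$$d(x^r,F)\ge\tfrac12e^{-C\Gamma^2\gamma^2r}-\rho/\gamma.$$

Letting $\rho\to0$ rules out any estimate $d(x^r,F)\le K\sigma^rd(x^0,F)$ with $\sigma<e^{-C\Gamma^2\gamma^2}$ and with $K$ and $\sigma$ depending only on $n$, $k$, $M$ and $\gamma$.

When the normals may have different lengths, as in the maximal residual version of the method, the lower bound tolerates one more stored vector.

**Theorem 9 (Subgradient methods)** *Let $n\ge2$, $1\le k\le n-1$, $\Gamma:=n/(n-k)$ and $0<\gamma\le(2000\,\Gamma\sqrt n)^{-1}$. There is a 1-Lipschitz function $\varphi$ on $\mathbb R^n$, the maximum of finitely many linear functions, with $\varphi(x)\ge\gamma\|x\|$ and with the following property.*

*Consider a method that starts at $e_n$ and, at each iterate, adds the gradient of an active piece to its stored gradients, discards all but at most $k$ of them, and subtracts a nonnegative combination of the remaining ones. Then (11) holds. In particular, for $\gamma=6\varepsilon$, the inequality $\varphi(x^r)-\min\varphi\le\varepsilon$ requires $r\ge(36C\Gamma^2)^{-1}\varepsilon^{-2}$.*

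**Proof.** Take $\delta:=4\gamma$ and $\beta:=\sqrt{2n\Gamma}$, so that $\beta\delta\le1/100$. Define

$$\varphi(x):=\tfrac13\max\left\{\max_ig_i^\top x,\ 2\max_{u\in U}h_u^\top x\right\}.$$

This function is 1-Lipschitz. As $f\ge0$, we have $\varphi\ge f/3\ge\gamma\|\cdot\|$.

If the piece corresponding to $g_j$ is active at $x$, then

$$\|y\|+\delta z\ge2\left(0.998\|y\|-\beta\delta z\right).$$

So $0.996\|y\|\le(2\beta+1)\delta z$, and $x$ is low. The iterates are $k$-admissible and all the points $x^{\tau_l}$ are low. Hence (P2) and (P3) are vacuous, and we may take $\kappa=0$.

Take $E(y):=\emptyset$, $m:=\lfloor(d+k)/2\rfloor$ and $L:=(n-k)/2$. Then $m\le d$, condition (8) holds, and $n-m\ge L$. Apply Lemma 3 with $\pi_i=1$ on $I$ and $\pi_i=-m/(n-m)$ outside $I$. We get

$$\|p\|^2\le\frac{mn}{n-m}\le\beta^2,$$

so (P1) holds. Since $\beta^2/L=4\Gamma^2$, Lemma 6 gives (11). The last statement follows as in Corollary 8(ii). ■

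**Remark 10** The restriction $k\le n-2$ in Theorem 7 is exact for the systems (6). All the $g_i$ are most violated at $e_n$. So a path with $k=n-1$ can store $g_1,\dots,g_d$ without moving. With $s:=1/(n\delta)$, it can then go to

$$e_n-s(g_1+\dots+g_d)=sg_0.$$

There $g_0$ is most violated, and one more step reaches the origin.

More generally, the obstruction disappears when enough constraints are stored. The next proof adapts to cones the usual finite termination argument for subspace minimization. It shows only that a short path exists, and it is not an efficient algorithm.

**Proposition 11** *Let $T$ be compact, $a$ and $b$ continuous, and $F$ nonempty and bounded. Then, from every starting point, some $(2n^2,1)$-path reaches $F$ in at most $2n^2$ steps.*

**Proof.** The convex function $\mu$ has bounded sublevel sets. We proceed in rounds and never discard a constraint. Let $K$ be the convex cone generated by the stored normals, initially $\{0_n\}$. At the start of each round the current point $x$ minimizes $\mu$ on $x+K$.

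If $x\notin F$, optimality gives a vector $v$ with $-v\in\partial\mu(x)$ and $v^\top w\le0$ for all $w\in K$. We have $v\ne0_n$, because $x$ is not a global minimizer. By the formula for the subdifferential of a maximum [11] and Carathéodory's theorem, $v$ is a nonnegative combination of at most $n$ normals of most violated constraints at $x$.

Store these normals in at most $n$ steps. Move only in the last of these steps, to a minimizer of $\mu$ on $x+K$ for the enlarged cone $K$. This completes the round.

Each vector $v$ belongs to all later cones. So the vectors $v$ of different rounds are nonzero and have pairwise nonpositive inner products. There are at most $2n$ such vectors in $\mathbb R^n$ [22], and hence at most $2n$ rounds. ■

## 5 A fast relaxation algorithm in the plane

In this section $n=2$, the supremum $\mu(x)$ is attained for every $x\notin F$, and (4) holds for a known $\rho\in(0,1]$.

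The planar relaxation algorithm (**PRA** in short) is described in Table 1. It steers the iterates towards a target $c$, and it replaces the target whenever it meets a constraint that $c$ does not satisfy with margin $\rho/2$. The targets come from the centre of gravity method ([15], [20]), and they serve only to compute step sizes.

Table 1: Planar relaxation algorithm, PRA

```
Initialization:
    x := x⁰;  P := x⁰ + [−2,2]²;  c := centroid of P;  q_old := +∞

Cut(a,b):
    P := P ∩ {w : aᵀw − b ≥ ρ/2};  c := centroid of P;  q_old := +∞

while x ∉ F do
    (a,b) := a most violated constraint at x
    if aᵀc − b < ρ/2 then
        Cut(a,b)
    else
        q := aᵀ(c − x);  D := ‖c − x‖
        if q_old/2 ≤ q < D/10 then                    (double step)
            w := x + (D²/(10q)) a
            (a′,b′) := a most violated constraint at w
            x := w + μ(w) a′;  q_old := +∞
            if a′ᵀc − b′ < ρ/2 then Cut(a′,b′)
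        else                                          (short step)
            x := x + (μ(x) + q/10) a;  q_old := q
        endif
    endif
endwhile
return x
```

At the start of every short or double step we have

$$\mu(x)+\rho/2\le q\le D. \tag{14}$$

The length $s$ of a short step thus lies in $[0.1q,\,1.1q]$, and the step decreases $D^2$ by

$$s(2q-s)\ge0.19\,q^2. \tag{15}$$

The double step is justified by the following lemma.

**Lemma 12** *In a double step from $x$ to $x^+$, the intermediate point $w$ is infeasible and*

$$\|x^+-x^*\|\le\|x-x^*\|+0.37D.$$

*If, moreover, $a'^\top c\ge b'$, then $\|x^+-c\|^2\le0.93D^2$.*

**Proof.** Write $\bar q:=q_{\rm old}\le2q$. As $\bar q$ is finite, $x$ was reached by a short step with the same target. Let that step start at $\bar x$ and use the constraint $(\bar a,\bar b)$. Its length is

$$\bar s=\mu(\bar x)+\bar q/10\ge1.1\,\mu(\bar x).$$

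Consequently

$$\bar b-\bar a^\top x=-\bar q/10\ge-q/5,\qquad|\bar a^\top(c-x)|=|\bar q-\bar s|\le2q. \tag{16}$$

Since $(\bar a,\bar b)$ was most violated at $\bar x$,

$$0<b-a^\top x\le\mu(\bar x)-\bar s\,a^\top\bar a.$$

Hence $\omega:=-a^\top\bar a>-10/11$.

Put $\sigma:=\sqrt{1-\omega^2}$. Every $e\in\mathbb R^2$ satisfies

$$\sigma\|e\|=\left\|(a^\top e)\,\bar a-(\bar a^\top e)\,a\right\|.$$

This is the only place where the lemma uses $n=2$. With $e=c-x$ and (16), it gives $\sigma D\le3q<0.3D$. So $|\omega|>0.95$, and since $\omega>-10/11$ we conclude that $\omega>0.95$.

Let $S:=D^2/(10q)$. Then

$$S>D>10q,\qquad Sq=0.1D^2,\qquad S\sigma\le0.3D.$$

Evaluating the constraint $(\bar a,\bar b)$ at $w=x+Sa$ gives $\mu(w)\ge S\omega-q/5>0$. Thus $w\notin F$, and

$$S^2-\mu(w)^2\le S^2\sigma^2+\tfrac25Sq\le0.13D^2.$$

By (5), every point $e$ with $a'^\top e\ge b'$ satisfies

$$\|x^+-e\|^2\le\|w-e\|^2-\mu(w)^2\le\|x-e\|^2-2S\,a^\top(e-x)+0.13D^2.$$

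For $e=x^*$ the middle term is negative, which proves the first inequality. For $e=c$ it equals $-0.2D^2$, which proves the second. ■

**Theorem 13 (Acceleration in the plane)** *Let $n=2$, let $\mu(x)$ be attained for all $x\notin F$, and let (4) hold with a given $\rho\in(0,1]$. Then PRA is an instance of (2) with parameters $\lambda_r\ge1$, and it reaches $F$ in $O(\log^3(2/\rho))$ steps. The implied constant is absolute.*

**Proof.** The first statement follows from (14), from $S>D$, and from $w\notin F$.

Every point of $\mathbb B_{\rho/2}(x^*)$ satisfies all the constraints with margin $\rho/2$. So this disc always lies in $P$. By Grünbaum's theorem [10], a half-plane containing the centroid of a planar convex body contains at least $4/9$ of its area. Each cut removes the centroid, so it multiplies the area of $P$ by at most $5/9$. The number of cuts is therefore at most

$$N:=\frac{\log\left(64/(\pi\rho^2)\right)}{\log(9/5)}=O(\log(2/\rho)).$$

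Call a *stage* a period during which $c$ is fixed. Let $D_0$ be the value of $\|x-c\|$ at the start of a stage, and put $\Lambda:=\log(2+D_0/\rho)$. By (15) and Lemma 12, $D$ does not increase during the stage, except possibly in a double step that ends it with a cut.

Call a move *good* if it is a double step not followed by a cut with $(a',b')$, or a short step with $q\ge D/10$. A good move multiplies $D^2$ by at most $0.9981$. By (14), every move starts with $D\ge\rho/2$. So a stage contains $O(\Lambda)$ good moves.

A short step that is not good has $q<q_{\rm old}/2$. Since $\rho/2\le q\le D_0$, only $O(\Lambda)$ such steps can occur consecutively. Hence a stage has $O(\Lambda^2)$ steps.

It remains to bound $D_0$. All the targets, and $x^*$, lie in the initial square, whose diameter is less than 6. By Lemma 12, the last point of a stage is within $1.37D_0+6$ of $x^*$. It is therefore within $2D_0+12$ of the next target. In the first stage $D_0=0$, so in every stage $D_0\le12\cdot2^N$. Thus $\Lambda=O(\log(2/\rho))$. Summing over at most $N+1$ stages completes the proof. ■

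## 6 Conclusions

In dimension three or more, no rule for the relaxation parameters improves the worst-case order of the maximal distance relaxation method. This covers every distribution that could be used in the random algorithm of [6], including distributions with unbounded support. Storing up to $n-2$ constraints and combining their normals with nonnegative weights does not change the order either. In the plane, long steps reduce the complexity under (4) to a polynomial in $\log(2/\rho)$.

The lower bounds are worst-case statements with a large absolute constant. They are compatible with the gains observed in [6] on particular test problems.

One question remains open. For $n\ge3$, we do not know the least number of stored constraints for which short paths always exist. For compact systems with bounded solution set it lies between $n-1$ and $2n^2$, by Theorem 7 and Proposition 11. Remark 10 and Theorem 13 suggest that it may be $n-1$.

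## References

[1] Agmon, S. (1954). The relaxation method for linear inequalities. *Can. J. Math.* 6, 382-392.

[2] Altschuler, J.M. & Parrilo, P.A. (2024). Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.

[3] Altschuler, J.M. & Parrilo, P.A. (2025). Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM* 72, 1-38.

[4] Betke, U. (2004). Relaxation, new combinatorial and polynomial algorithms for the linear feasibility problem. *Discrete Comput. Geom.* 32, 317-338.

[5] Blanchard, M. (2024). Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. In: *Proc. 65th IEEE Symposium on Foundations of Computer Science*.

[6] Ferrer, A., Goberna, M.A., González-Gutiérrez, E. & Todorov, M.I. (2017). A comparative note on the relaxation algorithms for the linear semi-infinite feasibility problem. *Ann. Oper. Res.* 258, 587-612. Numbering refers to the preprint of November 2015.

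[7] Goffin, J.-L. (1980). The relaxation method for solving systems of linear inequalities. *Math. Oper. Res.* 5, 388-414.

[8] Goffin, J.-L. (1982). On the non-polynomiality of the relaxation method for systems of linear inequalities. *Math. Programming* 22, 93-103.

[9] González-Gutiérrez, E., Rebollar, L.A. & Todorov, M.I. (2011). Rate of convergence of a class of numerical methods solving linear inequality systems. *Optimization* 60, 947-957.

[10] Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1257-1261.

[11] Hiriart-Urruty, J.-B. & Lemaréchal, C. (1993). *Convex analysis and minimization algorithms I*. Berlin: Springer.

[12] Hu, H. (1994). A projection method for solving infinite systems of linear inequalities. In: D.-Z. Du & J. Sun (Eds.), *Advances in optimization and approximation* (pp. 186-194). Dordrecht: Kluwer.

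[13] Jeroslow, R.G. (1979). Some relaxation methods for linear inequalities. *Cahiers du Cero* 21, 43-53.

[14] Kiwiel, K.C. (1996). The efficiency of subgradient projection methods for convex optimization, part II: implementations and extensions. *SIAM J. Control Optim.* 34, 677-697.

[15] Levin, A.Yu. (1965). On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.* 6, 286-290.

[16] Liu, K. & Ye, Y. (2026). Silver rate is (almost) optimal for gradient descent: the strongly convex case. arXiv:2609.26873.

[17] Marsden, A., Sharan, V., Sidford, A. & Valiant, G. (2022). Efficient convex optimization requires superlinear memory. In: *Proc. 35th Conference on Learning Theory*.

[18] Motzkin, T.S. & Schoenberg, I.J. (1954). The relaxation method for linear inequalities. *Can. J. Math.* 6, 393-404.

[19] Nemirovski, A.S. & Yudin, D.B. (1983). *Problem complexity and method efficiency in optimization*. New York: Wiley.

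[20] Newman, D.J. (1965). Location of the maximum on unimodal surfaces. *J. ACM* 12, 395-398.

[21] Pang, C.H.J. (2015). Set intersection problems: supporting hyperplanes and quadratic programming. *Math. Programming* 149, 329-359.

[22] Rankin, R.A. (1955). The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* 2, 139-144.

[23] Telgen, J. (1982). On relaxation methods for systems of linear inequalities. *European J. Oper. Res.* 9, 184-189.

[24] Young, D. (1953). On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.* 32, 243-255.
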